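# A Sharp Threshold for the Consistency of m-out-of-n Bootstrap Standard Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual bootstrap standard error is the standard deviation of a statistic over resamples, and its consistency does not follow from that of the bootstrap distribution. Banerjee and Chakrabarty (2025) study it for m-out-of-n bootstrap quantiles and ask what holds for other estimators. For ratios, instrumental variables and other statistics with poles, the existing theory requires the resampled values to be trimmed.

This paper finds the boundary between consistency and divergence of the untrimmed estimator, for functions of the mean of continuous data. We give an explicit exponent $\Gamma$, depending on the resample size $m$, the number of replicates and the singularities of the function. The variance estimator is consistent when $\Gamma<0$ and equals $e^{m\Gamma+o_p(m)}$ when $0<\Gamma<\infty$. For a ratio of Gaussian means, the exact m-out-of-n variance diverges for every $m=o(n)$, while Efron's bootstrap is consistent above a critical signal-to-noise ratio. For Gaussian instrumental variables with one instrument, Efron's exact variance diverges whenever the first-stage $R^2$ is below $1-1/e$. With two or more instruments it is consistent at every fixed positive strength.

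## 1 Introduction

Estimating a standard error was among the first uses of the bootstrap of Efron (1979), and it remains one of the most common. When the bootstrap fails, the standard remedy is to draw resamples of size $m\ll n$ (Bickel, Götze and van Zwet, 1997). Banerjee and Chakrabarty (2025) analyse the resulting variance estimator for a sample quantile and use it for Studentization. They propose extending the theory to other estimators, in particular M-estimators. In their setting the obstacle to consistency is a heavy tail in the data.

We identify a second obstacle, which is present even for Gaussian data. A bootstrap quantile takes at most $n$ values. A bootstrap mean takes exponentially many, and some of them fall exponentially close to a pole of the statistic. Such resamples are also exponentially unlikely, so the outcome depends on which rate is larger.

The simplest example is the ratio $\bar Y/\bar D$, which solves $\sum_i(Y_i-\theta D_i)=0$. Let $(D,Y)$ be Gaussian and put $\tau=|\mathbb ED|/\mathrm{sd}(D)>0$. We prove the following, with a universal constant $\tau_c\in[1,2\sqrt{\log 2}]$.

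| Resampling scheme | Variance consistent | Variance diverges |
|---|---|---|
| $m=n$, all resamples | $\tau>\tau_c$ | $\tau<\tau_c$ |
| $m=o(n)$, all resamples | never | always |
| $m=o(n)$, $e^{bm}$ random resamples | $b<\tau^2$ | $b>\tau^2$ |

In all three rows the bootstrap *distribution* is consistent. Our contributions are as follows.

- **The exact threshold.** For a function of a sample mean, Theorem 1 computes the exponential growth rate of every bootstrap moment and proves consistency when that rate is negative. It treats Efron's and the m-out-of-n bootstrap together, with exact or Monte Carlo evaluation.
- **The bootstrap law at exponentially small scales.** Theorem 2 shows that bootstrap means reach any prescribed set near a given point, provided its volume is above an entropy threshold.
- **Regression and instrumental variables.** Corollary 2 proves that untrimmed pairs-bootstrap standard errors are consistent for least squares and overidentified two-stage least squares. It also locates the transition in the just-identified case.

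*The paper is arranged as follows.* Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the results and outlines the proof. Section 5 gives applications and Section 6 discusses limitations. Complete proofs are in the appendices.

## 2 Background and Related Research

Ghosh, Parr, Singh and Babu (1984) showed that the bootstrap variance of the median can diverge, and that a finite moment of some positive order prevents this. Babu (1986) weakened the tail condition, and Banerjee and Chakrabarty (2025) treat $m=o(n)$.

For functions of means, Shao (1992) and Shao and Tu (1995, Chapter 3) give counterexamples, a truncated estimator, and a sufficient condition for the untruncated one. That condition bounds the largest resampled value by a subexponential sequence, which rules out the poles considered here. Gonçalves and White (2005) treat least squares after modifying the estimator on nearly singular resamples. Kato (2011) and Cheng (2015) prove moment convergence for M-estimators under global conditions on the criterion.

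Hahn and Liao (2021) stress how rarely consistency has been established, and prove that the bootstrap second moment errs on the conservative side. Hansen (2022, Chapter 10) recommends trimming. Recent work still avoids the second moment (Chetverikov, Sørensen and Honoré, 2026) or makes no general claim about it without further conditions (Hounyo and Hwang, 2026).

Conditional large deviation principles for the bootstrap are known (Barbe and Bertail, 1995; Trashorras and Wintenberger, 2014). They concern fixed sets, whereas we need sets of exponentially small volume. For these we borrow from work on random subset sums. Tracking the volume covered by the sums is an idea of Lueker (1998), and Becchetti et al. (2022) use second moments over well-separated families of subsets. The competition between the number of terms and their size is that of the random energy model (Derrida, 1981). It also underlies the phase transition in number partitioning (Borgs, Chayes and Pittel, 2001). We know of no earlier threshold of this type for bootstrap moments.

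**Open question.** For which statistics, resample sizes and numbers of replicates is the ordinary, untrimmed bootstrap standard error consistent?

## 3 Problem Statement

We write $U(x,\varepsilon)$ for an open Euclidean ball and $\mathrm{vol}$ for Lebesgue measure. "W.h.p." means with probability tending to one. Positive constants $c,C$ may change from line to line. We use the convention $0\cdot\infty=0$.

**Data-generating process.** Let $X,X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$ with mean $\mu$. The statistic is $\hat\theta_n=\theta(\bar X_n)$, where $\theta:\mathbb R^d\to\mathbb R$ is Borel. Let $\mathcal C$ be the interior of the convex hull of the support of $X$, and let
$$I(x)=-\inf_{\lambda\in\mathbb R^d}\log \mathbb E e^{\lambda\cdot(X-x)}$$
be Cramér's rate function.

A resample of size $m$, drawn with replacement, is described by its vector of multiplicities. This vector lies in $\mathcal W=\{w\in\{0,1,\dots\}^n:|w|=m\}$, where $|w|=\sum_iw_i$. Put
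$$S_w=\sum_iw_iX_i,\qquad M_w=\frac{S_w}{m},\qquad w!=\prod_iw_i!,\qquad p(w)=\frac{m!}{n^m\,w!}.$$
Draw $B$ independent resamples from $p$, independently of the data, and let $\omega(w)$ be the fraction equal to $w$. We allow $B=\infty$, meaning $\omega=p$; this is the *exact* bootstrap. For $A\subset\mathbb R^d$, the $p$-mass and $\omega$-mass of $\{w:M_w\in A\}$ are denoted by $p\{A\}$ and $\omega\{A\}$. Throughout,
$$m\to\infty,\qquad B\to\infty,\qquad \frac mn\to\rho\in[0,\infty),\qquad \frac{\log B}{m}\to b\in[0,\infty].$$

**Studentization.** Let $\bar\theta=\sum_w\omega(w)\theta(M_w)$. The bootstrap variance and absolute moments are
$$\hat\sigma^2=m\sum_w\omega(w)\big(\theta(M_w)-\bar\theta\big)^2,\qquad V_r=m^{r/2}\sum_w\omega(w)\,|\theta(M_w)-\hat\theta_n|^r .$$
The Studentized statistic is $T_n=\sqrt n(\hat\theta_n-\theta(\mu))/\hat\sigma$. The target of $\hat\sigma^2$ is $\sigma^2=\mathrm{Var}(\nabla\theta(\mu)\cdot X)$.

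### 3.1 Goals

1. **Consistency.** Decide when $\hat\sigma^2\to\sigma^2$, so that $T_n$ is asymptotically standard normal.
2. **Size of the failure.** Find the growth rate of $\hat\sigma^2$ and $V_r$ when they diverge.
3. **Choice of $m$ and $B$.** Determine how each affects the answer.

## 4 Theoretical Results

**Assumption 1.** $\mathbb E|X|^2<\infty$, and $X_1+\dots+X_j$ has a bounded density for some $j$.

This is the hypothesis of the classical local limit theorem. It allows $X$ to lie on a curved surface, as happens for vectors of first and second moments.

**Assumption 2.** $\theta$ is continuously differentiable near $\mu$, and $\nabla\theta(\mu)\ne0$. Each $x\in\mathcal C$ has a *tail index* $\kappa(x)\in(0,\infty]$ in the following sense. Write $v_U(y)=\mathrm{vol}\{z\in U:|\theta(z)|>y\}$.

- If $\kappa'<\kappa(x)$, then for some ball $U$ centred at $x$, $v_U(y)\le y^{-\kappa'}$ for all large $y$.
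- If $\kappa'>\kappa(x)$, then for every ball $U$ centred at $x$, $v_U(y)\ge y^{-\kappa'}$ for all large $y$.

Thus $\kappa=\infty$ where $\theta$ is locally bounded, and $\kappa=1$ along a simple pole.

**Assumption 3.** $\mathbb Ee^{c|X|}<\infty$ for some $c>0$. There are $\alpha,C>0$ such that $\mathbb E|\theta(M_w)|^\alpha\le Cm^C$ for all $n$ and all $w\in\mathcal W$.

Since $\alpha$ may be arbitrarily small, the statistic need not have a mean.

We now define the exponent. For $\rho>0$ and $t>0$ put
$$L_t(z)=\log\sum_{j\ge0}\frac{e^{jz}}{(j!)^t},\qquad \ell_\rho=1-\log\rho,$$
$$\Psi(x,t)=-t\ell_\rho+\inf_{\eta\in\mathbb R,\ \lambda\in\mathbb R^d}\Big\{\rho^{-1}\,\mathbb E L_t\big(\eta+\lambda\cdot(X-x)\big)-\eta\Big\}.$$
Since $L_1(z)=e^z$, minimising over $\eta$ gives $\Psi(x,1)=-I(x)$. For $x\in\mathcal C$ and $0<s\le1$ let
$$\Lambda(x,s)=\begin{cases}\displaystyle\inf_{s\le t\le1}\{(t-s)b+\Psi(x,t)\},&\rho>0,\\[6pt](1-s)b-I(x),&\rho=0.\end{cases}$$
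Finally, with $\sup\emptyset=-\infty$, set
$$\Gamma_r=\sup_{x\in\mathcal C:\ \kappa(x)<r}\ \frac r{\kappa(x)}\,\Lambda\Big(x,\frac{\kappa(x)}r\Big).\tag{4.1}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $r>0$.*

*(a) If $\Gamma_r>0$, then $V_r\ge e^{\gamma m}$ w.h.p. for every $\gamma<\Gamma_r$.*

*(b) Suppose also that Assumption 3 holds and $(\rho,b)\neq(0,\infty)$. Then*
$$\frac1m\log(1+V_r)\xrightarrow{p}\max(\Gamma_r,0).$$
*If $\Gamma_r<0$, then $V_r\xrightarrow{p}\mathbb E|\mathcal N(0,\sigma^2)|^r$.*

*For $r=2$ both parts also hold with $\hat\sigma^2$ in place of $V_2$. Hence $T_n\xrightarrow{p}0$ if $\Gamma_2>0$. Under the hypotheses of (b), $T_n\xrightarrow{d}\mathcal N(0,1)$ if $\Gamma_2<0$.*

The regime of Banerjee and Chakrabarty is $m=o(n)$ and $B=\infty$. There, a single point of $\mathcal C$ with $\kappa(x)<2$ makes $\Gamma_2=\infty$, however far that point is from $\mu$. Part (a) then shows that the variance diverges faster than every exponential in $m$.

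**Sketch of proof.**

**Step I.** Take $\rho>0$. Consider a family of $e^{mH}$ resamples with mean near $x$, each of probability $e^{-m\ell}$. Put $u=\min(\ell,b)$. About $e^{m(H-\ell+u)}$ of them are drawn, and each receives weight about $e^{-mu}$.

**Step II.** Their means reach any prescribed set near $x$ whose volume exceeds the reciprocal of this number. The largest value of $|\theta|$ among them is therefore about $e^{m(H-\ell+u)/\kappa(x)}$.

**Step III.** With $s=\kappa(x)/r$, the contribution to $V_r$ has exponent $\{H-\ell+(1-s)u\}/s$. Convex duality shows that the best family gives $\Lambda(x,s)/s$. The case $\rho=0$ is reduced to small positive $\rho$ by exchangeability.

**Step IV.** Since $\mathbb EV_r$ may be infinite, the upper bound uses fractional moments of order just below $s$, one neighbourhood at a time.

### 4.1 The Bootstrap Law at Exponentially Small Scales

Step II is the main difficulty. We state it precisely here.

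**Definition 1.** Let $\rho>0$ and $x\in\mathcal C$. A *profile at $x$* is a random variable $\nu\in\{0,1,\dots\}$, with conditional law $q(\cdot\mid X)$ given $X$, that has three properties. It vanishes when $|X|>T$, for some finite $T$. It satisfies $\mathbb E\nu=\rho$ and $\mathbb E\nu X=\rho x$. Finally, the quantities
$$H=-\rho^{-1}\mathbb E\log q(\nu\mid X),\qquad f=\rho^{-1}\mathbb E\log\nu!$$
are finite.

**Theorem 2.** *Let Assumption 1 hold, and let $n,m\to\infty$ along any sequence with $m/n\to\rho\in(0,\infty)$. Take a profile at $x\in\mathcal C$, and $a,\varepsilon>0$ with $a+\varepsilon<H$. There is a ball $U$ centred at $x$ with the following property. For any non-random Borel sets $A_n\subset U$ with $\mathrm{vol}(A_n)\ge e^{-ma}$, w.h.p.*
$$\#\{w\in\mathcal W:\ M_w\in A_n,\ \log w!\le m(f+\varepsilon)\}\ \ge\ e^{m(H-a-\varepsilon)}.$$
*Moreover, there is $\rho_0(x)>0$ such that, if $\rho\le\rho_0(x)$ and $\nu\le1$, the count may be restricted to $w\in\{0,1\}^n$.*

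No regularity is required of $A_n$. This is why Theorem 1 depends on the singularities of $\theta$ only through $\kappa$.

### 4.2 Explicit Bounds

Put $h_\rho=\rho^{-1}\log(1+\rho)+\log(1+1/\rho)$. For Efron's bootstrap, $\ell_1=1$ and $h_1=\log4$.

**Proposition 1.** *For $\rho>0$, $x\in\mathcal C$ and $0<s<1$,*
$$(1-s)\min(b,\ell_\rho)-I(x)\ \le\ \Lambda(x,s)\ \le\ \min\big\{(1-s)b-I(x),\ (1-s)h_\rho-sI(x)\big\}.$$

Suppose that $\kappa$ takes only the values $1$ and $\infty$, and that $I_*=\inf\{I(x):\kappa(x)=1\}$ is finite. Then
$$\min(b,\ell_\rho)-2I_*\ \le\ \Gamma_2\ \le\ \min(b-2I_*,\ h_\rho-I_*).\tag{4.2}$$
In particular $\Gamma_2=b-2I_*$ if $b\le\ell_\rho$. The same formula holds for all $b$ when $\rho=0$.

**On the choice of $m$ and $B$.** Under Assumption 3 we have $I_*>0$, so subexponentially many replicates always give consistency. Increasing $B$ can destroy it. For $B=\infty$ the variance diverges for all small $\rho$, because $\ell_\rho\to\infty$ as $\rho\to0$. It is consistent for all large $\rho$, because $h_\rho\to0$ as $\rho\to\infty$. The remedy for this failure is therefore a *larger* resample.

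### 4.3 Importance of the Density Condition

The density condition in Assumption 1 cannot be dropped.

**Proposition 2.** *Let $X$ be bounded with integer coordinates. Let $\theta=g/h$, where $g,h$ are polynomials with integer coefficients and $h(\mu)\ne0$, and set $\theta=0$ where $h=0$. Then $\hat\sigma^2\xrightarrow{p}\sigma^2$ for all $\rho$ and $b$.*

## 5 Applications

A statistic is given the value $0$ on resamples where it is undefined. It is not modified otherwise.

**Assumption 4.** The observations are i.i.d. copies of a vector $\xi$ with a density, and one of the following holds.

1. The density is at most $Ce^{-c|\xi|}$, and $X=\xi$.
2. The density is at most $Ce^{-c|\xi|^2}$, and $X$ lists the coordinates of $\xi$ and their distinct monomials of degree two.

**Ratio estimators.** Let $\xi=(D,Y)$ with $\mathbb ED\ne0$, and let $\hat\theta_n=\bar Y/\bar D$.

**Corollary 1.** *Let Assumption 4(1) hold, and let $D$ take both signs with positive probability.*

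*(a) If $m=o(n)$ and $B=\infty$, then $\hat\sigma^2\xrightarrow{p}\infty$.*

*(b) Let $\xi$ be Gaussian and $\tau=|\mathbb ED|/\mathrm{sd}(D)$. If $m=o(n)$, then $\Gamma_2=b-\tau^2$. If $m=n$ and $B=\infty$, then, with $N$ standard normal,*
$$\Gamma_2=G(\tau):=-1+2\inf_{\eta,\lambda\in\mathbb R}\big\{\mathbb EL_{1/2}(\eta+\lambda N)-\eta+\lambda\tau\big\}.$$
*The function $G$ has a unique positive zero $\tau_c$, and $1\le\tau_c\le2\sqrt{\log2}$. Efron's exact variance is consistent for $\tau>\tau_c$ and diverges exponentially for $\tau<\tau_c$.*

**Least squares and instrumental variables.** Let $\xi=(Y,D,Z,W)$ consist of an outcome, a scalar regressor, $K$ instruments and any fixed number of controls. Let $S$ be the covariance matrix of $(Y,D,Z)$ after partialling out an intercept and $W$. The two estimators are
$$\theta_{\rm OLS}=\frac{S_{DY}}{S_{DD}},\qquad \theta_{\rm 2SLS}=\frac{S_{DZ}S_{ZZ}^{-1}S_{ZY}}{S_{DZ}S_{ZZ}^{-1}S_{ZD}}.$$
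For 2SLS we assume $S_{ZD}\ne0$ in the population. No linear model or homoskedasticity is assumed in part (a) below.

**Corollary 2.** *Let Assumption 4(2) hold.*

*(a) For OLS, and for 2SLS with $K\ge2$, we have $\hat\sigma^2\xrightarrow{p}\sigma^2$ whenever $(\rho,b)\ne(0,\infty)$. This includes Efron's bootstrap with any $B\to\infty$.*

*(b) Let $K=1$, let $\xi$ be Gaussian, and let $R^2$ be the squared partial correlation of $D$ and $Z$ given $W$. Then 2SLS satisfies (4.2) with $2I_*=-\log(1-R^2)$. In particular:*

- *Efron's exact variance diverges exponentially if $R^2<1-1/e$, and is consistent if $R^2>15/16$.*
- *If $\rho=0$ or $b\le\ell_\rho$, then $\Gamma_2=b+\log(1-R^2)$. The transition then occurs at $B=(1-R^2)^{-m(1+o(1))}$.*

In the Gaussian model, 2SLS has no mean when $K=1$ and no variance when $K=2$ (Kinal, 1980). Corollary 2 shows that the bootstrap variance can nevertheless be consistent in both cases.

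## 6 Conclusion

For functions of the mean of continuous data, the sign of the exponent (4.1) decides whether the untrimmed bootstrap standard error is consistent. Neither light tails nor consistency of the bootstrap distribution is sufficient, and finite moments of the estimator are not necessary. The m-out-of-n variance theory for quantiles does not extend even to a ratio of Gaussian means.

**Limitations and outlook.** On the critical surface $\Gamma_r=0$ we prove only that growth is subexponential. When $(\rho,b)=(0,\infty)$ we prove the divergence criterion but no converse. The law of the data is fixed, so weak-instrument sequences are not covered. Nor are data that mix discrete and continuous coordinates, or Markov chains. All convergence statements are in probability.

## A Preliminaries

**Lemma 1.** *Let Assumption 1 hold.*

*(a) There are $k$ and $K_0$ such that $\sum_ia_iX_i$ has a density bounded by $K_0$ whenever the $a_i$ are integers and at least $k$ of them are non-zero.*

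*(b) For each $D>0$ and all large $j$, the density of $X_1+\dots+X_j$ is bounded away from zero on $U(j\mu,D)$.*

*(c) For $x\in\mathcal C$ there are $r_0>0$ and finitely many balls $\Delta_l$, each of positive probability, with the following property. For all $y\in U(x,r_0)$ and $u\in\mathbb R^d$, some $l$ satisfies $u\cdot(z-y)\le-r_0|u|$ for all $z\in\Delta_l$. Consequently, for all large $T$ and all $\lambda$,*
$$\mathbb E\big[e^{\lambda\cdot(X-x)};|X|\le T\big]\ge ce^{r_0|\lambda|}.\tag{A.1}$$

*(d) $I$ is finite on $\mathcal C$ and infinite elsewhere. If $\mathbb Ee^{c|X|}<\infty$, then $I$ has compact level sets and vanishes only at $\mu$. In that case, for closed $F$ and $L<\inf_FI$, w.h.p. $p\{F\}\le e^{-Lm}$.*

*Proof.* (a) Let $\chi$ be the characteristic function of $X$. By Plancherel's theorem $|\chi|^k$ is integrable for $k=2j$, with $j$ as in Assumption 1. For non-zero integers $a_1,\dots,a_k$, Hölder's inequality gives $\int\prod_{i\le k}|\chi(a_iu)|\,du\le\int|\chi|^k$. Apply Fourier inversion. It follows that $X$ charges no hyperplane and has a non-singular covariance matrix.

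(b) If the covariance is finite and non-singular and a power of $|\chi|$ is integrable, the densities of the standardised sums converge uniformly to the Gaussian density (Bhattacharya and Rao, 1976, Theorem 19.1). The claim follows.

(c) Choose finitely many support points $x_l$ whose convex hull contains the closed ball of radius $3r_0$ about $x$. Put $\Delta_l=U(x_l,r_0)$. Some $l$ has $u\cdot(x_l-x)\le-3r_0|u|$, which gives the first claim. For (A.1), take $y=x$ and $u=-\lambda$.

(d) Finiteness on $\mathcal C$ follows from (A.1). If $x\notin\mathcal C$, some $u\ne0$ has $u\cdot(X-x)\le0$ almost surely. The inequality is almost surely strict by (a), so $I(x)=\infty$. The statements on level sets and zeros hold because the log moment generating function is finite and differentiable near $0$.

For the last claim, choose for each $x\in F$ a $\lambda$ with $\mathbb Ee^{\lambda\cdot(X-x)}<e^{-L}$. Chernoff's bound gives
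$$p\{U(x,\varepsilon)\}\le\Big(e^{|\lambda|\varepsilon}\,n^{-1}\sum_ie^{\lambda\cdot(X_i-x)}\Big)^m .$$
For small $\varepsilon$ this is $o_p(e^{-Lm})$, by the law of large numbers. Chernoff's bound in the $2d$ coordinate directions gives the same estimate for the exterior of a large cube. Finitely many of the balls cover the rest of $F$. ∎

We also use the following consequence of Markov's inequality. If a class of resamples determined by the data has $p$-mass at most $e^{-Lm}$ w.h.p., then for each $L'<L$ it has $\omega$-mass at most $e^{-L'm}$ w.h.p.

## B Proof of Theorem 2

We divide the sample into three blocks. The first supplies exponentially many partial sums. The second moves them to within a bounded distance of the target. The third, which is very small, produces an exact hit.

**Constants.** Take $r_0$ and $\Delta_l$ from Lemma 1(c), and put
$$\pi_0=\min_l\mathbb P(X\in\Delta_l),\qquad Q=\lceil4\rho/\pi_0\rceil,\qquad\rho_0(x)=\pi_0/4 .$$
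Thus $Q=1$ if $\rho\le\rho_0(x)$. Let $D_0$ bound $|z-y|$ for $z\in\bigcup_l\Delta_l$ and $y\in U(x,r_0)$, and let $D_1=D_0+D_0^2/(2r_0)$. By Lemma 1(b), fix an integer $J>2d+2$ such that the sum of $kJ$ observations has density at least $c_0>0$ on $U(kJ\mu,D_1+1)$.

Choose $\delta\in(0,1)$ with $\delta(H+2\log Q)\le\varepsilon/4$. Put $\zeta=\delta\min(1/2,r_0/13)$ and $U=U(x,\zeta)$.

The first block has $\lfloor(1-\delta)n\rfloor$ observations. The third has $kJn_3$, where $n_3=\lfloor\sqrt m\rfloor$. The second has the remaining $(\delta+o(1))n$.

**Step 1: many separated families.** For $i$ in the first block, draw $w_i$ from $q(\cdot\mid X_i)$ independently. By the law of large numbers, w.h.p.
$$\Big|\frac{|w|}m-(1-\delta)\Big|\le\zeta,\qquad\Big|\sum_iw_i(X_i-x)\Big|\le\zeta m,\qquad\log w!\le m(f+\varepsilon/4),\tag{B.1}$$
and also $\prod_iq(w_i\mid X_i)\le e^{-m(H-3\varepsilon/8)}$. The conditional probability of these events given the data exceeds $1/2$ w.h.p. Hence w.h.p. at least $e^{m(H-\varepsilon/2)}$ vectors supported on $\{i:|X_i|\le T\}$ satisfy (B.1). If $\nu\le1$, we count only $0$–$1$ vectors, here and below.

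Partition $\{|z|\le T\}$ into finitely many cells of diameter at most $\zeta$, and regard its complement as one more cell. Let $\mathcal G$ be the $\sigma$-field recording the cells of the first-block observations. Let $\tilde X_i$ be a fixed representative of the cell of $X_i$.

Let $\mathcal F$ consist of the vectors supported on $\{i:|X_i|\le T\}$ that satisfy the first and third conditions in (B.1) and $|\sum_iw_i(\tilde X_i-x)|\le2\zeta m$. This family is $\mathcal G$-measurable, and w.h.p. $\#\mathcal F\ge e^{m(H-\varepsilon/2)}$. Each member satisfies
$$\big|S_w-|w|x\big|\le3\zeta m.\tag{B.2}$$
From now on we condition on $\mathcal G$ and assume that $\mathcal F$ is this large.

At least a fraction $1/(m+1)$ of $\mathcal F$ shares one value $|w|=m_1$. Keep only these vectors, and put $g=\lceil e^{ma}\rceil$. At most $(n(m+1))^k$ vectors differ from a given one in fewer than $k$ coordinates. As long as $g(n(m+1))^k$ vectors remain, we can therefore remove a *group* of $g$ vectors, any two of which differ in at least $k$ coordinates. Since $a+\varepsilon<H$, for large $n$ this produces at least
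$$2e^{m(H-a-\varepsilon)}\tag{B.3}$$
disjoint groups. Fix one group $G$.

**Step 2: the group covers a large set.** Choose a non-random Borel set $A'\subset mA_n$ of volume $1/g$. Put
$$\psi=\sum_{w\in G}\mathbf 1_{A'-S_w},\qquad Z=\{\psi>0\}.$$
Given $\mathcal G$, the first-block observations are independent. Each has law at most $\pi_1^{-1}$ times that of $X$, where $\pi_1$ is the smallest positive cell probability. By Lemma 1(a), for distinct $w,w'\in G$ the difference $S_w-S_{w'}$ has conditional density at most $K_1=K_0\pi_1^{-k}$. Fubini's theorem gives
$$\mathbb E\big[\mathrm{vol}\big((A'-S_w)\cap(A'-S_{w'})\big)\,\big|\,\mathcal G\big]\le K_1/g^2 .$$
Thus $\int\psi=1$ and $\mathbb E[\int\psi^2\mid\mathcal G]\le1+K_1$. By the Cauchy–Schwarz inequality, $\mathrm{vol}(Z)\ge1/\int\psi^2$. So $\mathrm{vol}(Z)\ge1/m$ with conditional probability at least $1-(1+K_1)/m$.

By (B.2), $Z$ lies in the ball of radius $4\zeta m$ about $(m-m_1)x$. That ball is covered by $O(m^d)$ unit balls. Hence there is a point $z$, determined by the first block, such that
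$$|z-(m-m_1)x|\le4\zeta m+1,\qquad \mathrm{vol}\big(Z\cap U(z,1)\big)\ge cm^{-d-1}.\tag{B.4}$$

**Step 3: approaching the target.** Put $m_2=m-m_1-kJ$ and $y=(z-kJ\mu)/m_2$. For large $n$ we have $\delta m/3\le m_2\le3\delta m/2$, and
$$|y-x|\le\frac{4\zeta m+O(1)}{\delta m/3}<r_0 .$$
W.h.p. every $\Delta_l$ contains at least $\pi_0\delta n/2$ second-block observations. Note that $Q\pi_0\delta n/2\ge2\rho\delta n>m_2$.

Start from $u=0$ and repeat the following $m_2$ times. Take the ball $\Delta_l$ that Lemma 1(c) assigns to $(y,u)$. Select a second-block observation $X_i\in\Delta_l$ that has been used fewer than $Q$ times; the preceding count shows that one exists. Replace $u$ by $u'=u+X_i-y$. Then
$$|u'|^2\le|u|^2-2r_0|u|+D_0^2 .$$
So $|u|$ cannot increase when it is at least $D_0^2/(2r_0)$, and it never exceeds $D_1$. We obtain a vector $v$ on the second block with
$$|v|=m_2,\qquad\max_iv_i\le Q,\qquad|S_v-(z-kJ\mu)|\le D_1 .$$

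**Step 4: hitting the target.** Condition on the first two blocks. The set $Z'=(Z\cap U(z,1))-S_v$ lies in $U(kJ\mu,D_1+1)$ and has volume at least $cm^{-d-1}$.

Split the third block into sets of $k$ observations, with sums $Y_{j,l}$ for $j\le J$ and $l\le n_3$. Let $N$ count the tuples $(l_1,\dots,l_J)$ with $\sum_jY_{j,l_j}\in Z'$. Each tuple succeeds with the same probability $\beta\ge c_0\,\mathrm{vol}(Z')$.

Tuples that agree in no position are independent. At most $Jn_3^{2J-1}$ ordered pairs of distinct tuples agree in some position. For such a pair, the second sum has a summand that is absent from the first and has density at most $K_0$. Both tuples therefore succeed with probability at most $\beta K_0\mathrm{vol}(Z')\le\beta^2K_0/c_0$. Chebyshev's inequality gives
$$\mathbb P(N=0)\le\frac1{n_3^J\beta}+\frac{JK_0}{c_0n_3}\to0,$$
because $J/2>d+1$.

If $N\ge1$, there is a $0$–$1$ vector $v'$ on the third block with $|v'|=kJ$ and $S_v+S_{v'}\in Z$. By the definition of $Z$, some $w\in G$ has $S_w+S_v+S_{v'}\in A'$. The concatenation $\tilde w=(w,v,v')$ belongs to $\mathcal W$ and has $M_{\tilde w}\in A_n$. Also
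$$\log\tilde w!\le m(f+\varepsilon/4)+m_2\log Q\le m(f+\varepsilon).$$
If $\nu\le1$ and $Q=1$, then $\tilde w$ is a $0$–$1$ vector.

The failure probabilities in Steps 2–4 tend to zero uniformly over the groups. By Markov's inequality, w.h.p. at least half of the groups succeed. Different groups give different vectors, so (B.3) completes the proof. ∎

## C Proof of Theorem 1(a)

For a profile, put $\ell=\ell_\rho+f$. If $\pi$ is the Poisson($\rho$) mass function, then $\ell=-\rho^{-1}\mathbb E\log\pi(\nu)$. In particular $\ell\ge0$.

**Lemma 2.** *Let $x\in\mathcal C$.*

*(a) If $\rho>0$, $0<s<1$ and $v<\Lambda(x,s)$, some profile at $x$ satisfies $H-\ell+(1-s)\min(\ell,b)>v$.*

*(b) For $\varepsilon>0$ there is a bounded $\varphi\ge0$ with bounded support such that $\mathbb E\varphi(X)=1$, $\mathbb E\varphi(X)X=x$ and $\mathbb E\varphi(X)\log\varphi(X)\le I(x)+\varepsilon$.*

*Proof.* (a) Let $t$ range over $[s,1]$ if $b<\infty$, and fix $t=s$ if $b=\infty$. With $z(X)=\eta+\lambda\cdot(X-x)$, define
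$$F_T(t,\eta,\lambda)=(t-s)b-t\ell_\rho-\eta+\rho^{-1}\mathbb E\big[L_t(z(X));|X|\le T\big].$$
This function is smooth. Since $L_t(z)\ge e^z$ for $t\le1$, (A.1) gives $F_T\ge-C-\eta+ce^{\eta+r_0|\lambda|}$ for large $T$. Its sublevel sets are therefore compact.

As $T\to\infty$, $F_T$ increases to a function whose infimum is $\Lambda(x,s)>v$. The compact sets $\{F_T\le v\}$ thus decrease to the empty set, so one of them is empty. Fix such a $T$ and a minimiser $(t,\eta,\lambda)$ of $F_T$. Put $\nu=0$ on $\{|X|>T\}$, and otherwise let
$$q(j\mid X)=(j!)^{-t}\exp\{jz(X)-L_t(z(X))\}.$$
Stationarity in $\eta$ and $\lambda$ gives $\mathbb E\nu=\rho$ and $\mathbb E\nu(X-x)=0$. So $\nu$ is a profile. Computing $H$ from $q$ gives
$$v<\min F_T=(t-s)b+H-t\ell .$$
If $b=\infty$, this is the claim. If $b<\infty$, then $\partial_tF_T=b-\ell$ at the minimiser. Hence $t=s$ when $\ell<b$, and $t=1$ when $\ell>b$. In both cases, and also when $\ell=b$, the minimum equals $H-\ell+(1-s)\min(\ell,b)$.

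(b) Run the same argument with $\rho=s=t=1$ and $v=-I(x)-\varepsilon$. Put $\varphi(X)=e^{z(X)}\mathbf 1\{|X|\le T\}$. Stationarity gives the two moment conditions, and $\min F_T=-\eta=-\mathbb E\varphi\log\varphi$. ∎

**Lemma 3.** *Let $x\in\mathcal C$, $0<s<1$ and $0<v<\Lambda(x,s)$. There are $a,\varepsilon'>0$, a finite $u\in[0,b]$ and a ball $U$ centred at $x$ such that $a-su>v$ and the following holds. For non-random Borel sets $A_n\subset U$ with $\mathrm{vol}(A_n)\ge e^{-ma}$, w.h.p. $p\{A_n\}\ge e^{-m(u-\varepsilon')}$.*

*Proof.* **Case $\rho>0$.** Take the profile of Lemma 2(a). Put $u=\min(\ell,b)$ and $a=H-\ell+u-3\varepsilon$, with $\varepsilon$ so small that $a-su>v$. Then $a>0$ and $a+\varepsilon<H$.

Theorem 2 gives, w.h.p., at least $e^{m(\ell-u+2\varepsilon)}$ resamples with mean in $A_n$. Since $m!/n^m=e^{-m(\ell_\rho+o(1))}$, each has $p(w)\ge e^{-m(\ell+\varepsilon+o(1))}$. The claim follows with $\varepsilon'=\varepsilon/2$.

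**Case $\rho=0$.** Choose a finite $u\in[0,b]$ with $(1-s)u-I(x)>v$. Put $a=u-I(x)-6\varepsilon$, with $\varepsilon$ so small that $a-su>v$. Take $\varphi$ from Lemma 2(b).

For small $\rho'>0$, let $\nu$ be Bernoulli with mean $\rho'\varphi(X)$ given $X$. This is a profile at $x$ for the ratio $\rho'$, and
$$H=\ell_{\rho'}-\mathbb E\varphi\log\varphi+o(1)\qquad(\rho'\to0).$$
Fix $\rho'\le\rho_0(x)$ so small that $H>a+\varepsilon$ and $H\ge\ell_{\rho'}-I(x)-2\varepsilon$.

Let $\Pi_j$ be the fraction of $m$-element subsets of the first $j$ observations whose mean lies in $A_n$. Put $n'=\lfloor m/\rho'\rfloor$, which is eventually less than $n$. We have $\binom{n'}m\le e^{m\ell_{\rho'}}$. Theorem 2, applied to the first $n'$ observations, therefore gives
$$\Pi_{n'}\ge e^{-m(a+I(x)+3\varepsilon)}\quad\text{w.h.p.}$$
By exchangeability, $\Pi_n$ is the conditional expectation of $\Pi_{n'}$ given the unordered sample of size $n$. Markov's inequality then gives $\Pi_n\ge e^{-\varepsilon m}\Pi_{n'}$ w.h.p.

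A resample has no repeated index with probability at least $(1-m/n)^m=e^{-o(m)}$. Given this event, it is a uniformly chosen subset. Hence w.h.p. $p\{A_n\}\ge e^{-m(a+I(x)+5\varepsilon)}=e^{-m(u-\varepsilon)}$. ∎

*Proof of Theorem 1(a).* We may assume $0<\gamma<\Gamma_r$. Choose $x$ and $v$ such that $s=\kappa(x)/r<1$ and $s\gamma<v<\Lambda(x,s)$. Apply Lemma 3. Since $a/s-u>\gamma$, some $\kappa'>\kappa(x)$ satisfies $ra/\kappa'-u>\gamma$.

Put $y=e^{ma/\kappa'}$ and $A_n=\{z\in U:|\theta(z)|>y\}$. By Assumption 2, $\mathrm{vol}(A_n)\ge e^{-ma}$ for large $n$. So $p\{A_n\}\ge e^{-m(u-\varepsilon')}$ w.h.p. Since $u\le b$, it follows that $Bp\{A_n\}\xrightarrow{p}\infty$. By Chebyshev's inequality, w.h.p.
$$\omega\{A_n\}\ge\tfrac12p\{A_n\}\ge e^{-mu}.$$
As $\hat\theta_n=O_p(1)$, we obtain $V_r\ge e^{-mu}(y/2)^r\ge e^{\gamma m}$ w.h.p.

For the variance, take $r=2$ and a ball $U_\mu$ about $\mu$ on which $\theta$ is bounded. Then $\omega\{U_\mu\}\xrightarrow{p}1$ by Chebyshev's inequality. Hence w.h.p.
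$$\frac{\hat\sigma^2}m=\frac12\sum_{w,w'}\omega(w)\omega(w')\big(\theta(M_w)-\theta(M_{w'})\big)^2\ge\omega\{A_n\}\,\omega\{U_\mu\}\,(y/2)^2\ge e^{\gamma m}.\qquad∎$$

## D Proof of Theorem 1(b)

Assume the hypotheses of part (b). For a constant $T$, call $w$ *regular* if at least $k$ indices have $w_i\ge1$ and $|X_i|\le T$. Put
$$V(U)=\sum_{w\text{ regular},\ M_w\in U}\omega(w)\,|\theta(M_w)|^r .$$

**Lemma 4.** *Let $x\in\mathcal C$, $0<s<1$, $rs<\kappa(x)$ and $v>\Lambda(x,s)$. There is a ball $U$ centred at $x$ such that $V(U)\le e^{mv/s}$ w.h.p.*

*Proof.* We first choose $t\in[s,1]$, $\lambda$ and $\eta_n$. Write $z_n(y)=\eta_n+\lambda\cdot(y-x)$ and
$$\Xi_n=B^{t-s}\Big(\frac{m!}{n^m}\Big)^t\exp\Big\{-m\eta_n+\sum_{i\le n}L_t(z_n(X_i))\Big\}.$$

- If $\rho>0$, take $(t,\eta,\lambda)$ nearly attaining the infima that define $\Lambda(x,s)$, and set $\eta_n=\eta$. When $b=\infty$ we have $t=s$, and $B^{t-s}$ means $1$.
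- If $\rho=0$, take $t=1$ and $\lambda$ nearly attaining the infimum that defines $I(x)$. Set $\eta_n=\log(m/n)-\log\mathbb Ee^{\lambda\cdot(X-x)}$.

In both cases the law of large numbers gives $m^{-1}\log\Xi_n\xrightarrow{p}v'$, and we can arrange that $v'<v$.

Choose $U=U(x,\varepsilon)$ so small that $v'+|\lambda|\varepsilon<v$ and $\Theta=|\theta|^{rs}\mathbf 1_U$ is Lebesgue integrable. The latter is possible because $rs<\kappa(x)$. Define the probability mass functions
$$q_n(j\mid y)=(j!)^{-t}\exp\{jz_n(y)-L_t(z_n(y))\}.$$
They satisfy
$$q_n(j\mid y)\le Cm/n\qquad(j\ge1,\ |y|\le T).\tag{D.1}$$
This is trivial if $\rho>0$. If $\rho=0$, it holds because $q_n(\cdot\mid y)$ is Poisson with mean at most $Cm/n$.

Jensen's inequality gives $\mathbb E\omega(w)^s\le p(w)^s$. For finite $B$, the count $B\omega(w)$ is an integer, so also $\mathbb E\omega(w)^s\le B^{1-s}p(w)$. Taking a weighted geometric mean of these bounds,
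$$\mathbb E\omega(w)^s\le B^{t-s}p(w)^t=\Xi_n\,e^{-m\lambda\cdot(M_w-x)}\prod_iq_n(w_i\mid X_i).$$
By subadditivity of the $s$-th power,
$$\mathbb E\big[V(U)^s\mid X_1,\dots,X_n\big]\le\Xi_ne^{m|\lambda|\varepsilon}Y_n,\qquad Y_n=\sum_{w\text{ regular}}\Theta(M_w)\prod_iq_n(w_i\mid X_i).\tag{D.2}$$

To bound $\mathbb EY_n$, sum over the sets of $k$ indices that witness regularity and over their weights. There are at most $n^km^k$ choices. For each choice, bound the $k$ corresponding factors by (D.1), drop the restriction $|X_i|\le T$, and integrate over these $k$ observations. By Lemma 1(a), $M_w$ has conditional density at most $K_0m^d$ given the other observations. The remaining factors sum to at most one over the remaining weights. Therefore
$$\mathbb EY_n\le n^km^k(Cm/n)^kK_0m^d\int\Theta=O(m^{2k+d}).$$
Markov's inequality, applied to $Y_n$ and then to (D.2), gives $V(U)^s\le e^{mv}$ w.h.p. ∎

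*Proof of Theorem 1(b).* Part (a) gives the lower bound on the growth rate, so we may assume $\Gamma_r<\infty$. Fix a real $\gamma>\Gamma_r$, taking $\gamma<0$ if $\Gamma_r<0$. Let $U_\mu$ be a ball about $\mu$ on which $\nabla\theta$ is continuous and bounded.

**Step 1: negligible resamples.** The set $\{w:\omega(w)>0\}$ is independent of the data. It has at most $\min(B,2^{n+m})$ elements, and this is at most $e^{Cm}$ because $(\rho,b)\ne(0,\infty)$. By Assumption 3 and Markov's inequality, there is $L_0>0$ such that w.h.p.
$$\max_{w:\ \omega(w)>0}|\theta(M_w)|^r\le e^{L_0m}.$$
Put $L=L_0+2$. A class of resamples with $p$-mass at most $e^{-Lm}$ w.h.p. then contributes at most $e^{-m}$ to $\sum_w\omega(w)|\theta(M_w)|^r$, w.h.p.

The irregular resamples form such a class when $T$ is large. Indeed, in an irregular resample either at least half of the draws have $|X_i|>T$, or at least half fall in some set of $k$ indices. Let $\beta_n$ be the fraction of observations with $|X_i|>T$. The $p$-mass of the irregular resamples is at most
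$$2^m\beta_n^{m/2}+n^k2^m(k/n)^{m/2}.$$
Fix $T$ so large that this is at most $e^{-Lm}$ w.h.p.

**Step 2: resamples away from $\mu$.** By Lemma 1(d), $\mathcal K=\{I\le L+1\}\setminus U_\mu$ is a compact subset of $\mathcal C$. For $x\in\mathcal K$ put $s_0=\min(\kappa(x)/r,1)$. We claim that
$$\limsup_{s\uparrow s_0}\Lambda(x,s)\le\Lambda(x,s_0).\tag{D.3}$$
If $b<\infty$, this follows from $\Lambda(x,s)\le\Lambda(x,s_0)+(s_0-s)b$. If $b=\infty$, then $\rho>0$ and $\Lambda=\Psi$. The function $\Psi(x,\cdot)$ is convex on $(0,\infty)$, being a partial infimum of a jointly convex function. It is nowhere $+\infty$ and is finite at $1$. It is therefore finite and continuous, which proves (D.3).

If $s_0<1$, then $\Lambda(x,s_0)/s_0\le\Gamma_r<\gamma$. If $s_0=1$, then $\Lambda(x,s_0)=-I(x)<0$. By (D.3) and Lemma 4, there is a ball $U_x$ about $x$ with $V(U_x)\le e^{\gamma_xm}$ w.h.p., where $\gamma_x\le\gamma$ or $\gamma_x<0$.

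Cover $\mathcal K$ by finitely many of these balls. The complement of their union with $U_\mu$ is closed, and $I\ge L+1$ on it. By Lemma 1(d) and Step 1, its contribution is at most $e^{-m}$ w.h.p. Lemma 1(d) also gives $\omega\{U_\mu^c\}\le e^{-cm}$ w.h.p. Since $\hat\theta_n\xrightarrow{p}\theta(\mu)$, we conclude that w.h.p.
$$m^{r/2}\sum_{w:\ M_w\notin U_\mu}\omega(w)\,|\theta(M_w)-\hat\theta_n|^r\le Cm^{r/2}\big(e^{\gamma m}+e^{-cm}\big).\tag{D.4}$$

**Step 3: resamples near $\mu$.** Put $\Upsilon(w)=\sqrt m(\theta(M_w)-\hat\theta_n)\mathbf 1\{M_w\in U_\mu\}$. For almost every data sequence, the law of $\sqrt m(M_w-\bar X_n)$ under $p$ converges to $\mathcal N(0,\mathrm{Cov}X)$ as $m,n\to\infty$ (Bickel and Freedman, 1981). By the delta method, the law of $\Upsilon$ converges to $\mathcal N(0,\sigma^2)$.

When $\bar X_n\in U_\mu$ we have $|\Upsilon|\le C\sqrt m|M_w-\bar X_n|$. The Marcinkiewicz–Zygmund inequality and the strong law show that each moment of $|\Upsilon|$ under $p$ is almost surely bounded in $n$. Hence the mean and all absolute moments of $\Upsilon$ converge. Replacing $p$ by $\omega$ changes each of them by $O_p(B^{-1/2})$. Thus
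$$\sum_w\omega(w)|\Upsilon(w)|^r\xrightarrow{p}\mathbb E|\mathcal N(0,\sigma^2)|^r,\qquad\sum_w\omega(w)\Upsilon(w)\xrightarrow{p}0.\tag{D.5}$$

Together, (D.4) and (D.5) prove the statements about $V_r$.

Finally, $\hat\sigma^2=V_2-m(\bar\theta-\hat\theta_n)^2\le V_2$. If $\Gamma_2<0$, then $\sqrt m(\bar\theta-\hat\theta_n)\xrightarrow{p}0$ by (D.5) and the Cauchy–Schwarz inequality applied to (D.4). This proves the statements about $\hat\sigma^2$. Those about $T_n$ follow from the delta method and Slutsky's theorem. ∎

## E Supplementary Proofs

### E.1 Proof of Proposition 1

For $t\le1$ we have $L_t\ge L_1$, so $\Psi(x,t)\ge(1-t)\ell_\rho-I(x)$. This gives the lower bound. Taking $t=1$ gives the first upper bound.

For the second, put $z'=\log(\rho/(1+\rho))$. Hölder's inequality, applied to $\sum_j(e^{jz}/j!)^s(e^{jz'})^{1-s}$, gives
$$L_s\big(sz+(1-s)z'\big)\le se^z+(1-s)\log(1+\rho).$$
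Substitute $z=\eta+\lambda\cdot(X-x)$ and optimise over $(\eta,\lambda)$. This yields
$$\Lambda(x,s)\le\Psi(x,s)\le s\Psi(x,1)+(1-s)\{\rho^{-1}\log(1+\rho)-z'\}=-sI(x)+(1-s)h_\rho .\qquad∎$$

### E.2 Proof of Proposition 2

The number $m^{\deg h}h(M_w)$ is an integer. Hence $|\theta(M_w)|\le Cm^{\deg h}$ for every $w$. Hoeffding's inequality gives $\omega\{U_\mu^c\}\le e^{-cm}$ w.h.p. So the left side of (D.4) tends to zero. Step 3 of Appendix D does not use a density, and it completes the proof. ∎

## F Proofs of the Corollaries

**Lemma 5.** *Let Assumption 4 hold. Let $\theta=g/h$, where $g,h$ are polynomials with integer coefficients, and set $\theta=0$ where $h=0$. Then Assumptions 1 and 3 hold.*

*Proof.* The exponential moment is immediate, as is Assumption 1 in case (1).

In case (2), the law of $\xi$ is at most a constant multiple of a Gaussian law. It therefore suffices to check Assumption 1 for Gaussian $\xi$. The sum of $j$ copies and their centred scatter matrix are then independent, with normal and Wishart laws. Their joint density is bounded for $j\ge\dim\xi+2$. They are mapped to $X_1+\dots+X_j$ by a bijection with unit Jacobian.

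It remains to bound a fractional moment of $\theta(M_w)$. The quantity $P=m^{\deg h}h(M_w)$ is a polynomial in the observations, with integer coefficients and degree at most $\Delta=2\deg h+1$. If $P\equiv0$, then $\theta(M_w)=0$. If $P$ is a non-zero constant, then $|P|\ge1$.

Otherwise, choose a monomial of maximal degree in $P$, and fix every observation that does not occur in it. At most $\Delta$ observations remain free. The coefficient of this monomial has modulus at least one, and it is unchanged by fixing those observations or by translating the free ones. By equivalence of norms, $\|P\|_{L^1}\ge c$ on every unit cube in the free variables.

The inequality of Carbery and Wright (2001) states that, on such a cube,
$$\mathrm{vol}\{|P|\le\varepsilon\|P\|_{L^1}\}\le C\varepsilon^{1/\Delta},$$
with $C$ depending only on the degree and the dimension. Hence the integral of $|P|^{-1/(2\Delta)}$ over a unit cube is uniformly bounded. Summing over cubes against the bound on the density gives $\mathbb E|P|^{-1/(2\Delta)}\le C$.

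All moments of $g(M_w)$ are bounded uniformly in $w$, by Minkowski's inequality. The Cauchy–Schwarz inequality now gives Assumption 3 with $\alpha=1/(4\Delta)$. ∎

### F.1 Proof of Corollary 1

Here $\theta(x)=x_2/x_1$, and $\mathcal C$ meets the line $x_1=0$. On a ball centred on that line, $v_U(y)$ is of exact order $1/y$. So $\kappa=1$ on the line and $\kappa=\infty$ elsewhere. Part (a) follows from Theorem 1(a).

In the Gaussian case $I_*=\tau^2/2$, which gives $\Gamma_2=b-\tau^2$ when $\rho=0$.

Now let $m=n$ and $B=\infty$, so that $\Gamma_2=2\sup_y\Psi((0,y),1/2)$. After rescaling, write $D=\tau+N$ and $Y=\beta_0+\beta_1D+N'$, with $N'$ centred and independent of $N$. Restricting to $\lambda_2=0$ and shifting $\eta$ shows that $2\Psi((0,y),1/2)\le G(\tau)$ for all $y$. At $y=\beta_0$, Jensen's inequality in $N'$ gives the reverse inequality, because $L_{1/2}$ is convex. Thus $\Gamma_2=G(\tau)$.

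The function $G$ is concave, being an infimum of affine functions. By (4.2),
$$1-\tau^2\le G(\tau)\le\log4-\tau^2/2 .$$
It therefore has exactly one positive zero, which lies in $[1,2\sqrt{\log2}]$. It is positive before this zero and negative after it. ∎

### F.2 Proof of Corollary 2

Both estimators have the form required in Lemma 5. Every $x\in\mathcal C$ encodes a positive definite covariance matrix for $\xi$, since $\mathcal C$ is an open set of moment vectors. So $\theta_{\rm OLS}$ is smooth on $\mathcal C$ with non-zero gradient, and $\kappa\equiv\infty$.

For 2SLS, put $u_D=S_{ZZ}^{-1/2}S_{ZD}$ and $u_Y=S_{ZZ}^{-1/2}S_{ZY}$. These two vectors in $\mathbb R^K$ are part of a smooth coordinate system on $\mathcal C$, and
$$\theta_{\rm 2SLS}=\frac{u_D\cdot u_Y}{|u_D|^2}.$$
Where $u_D\neq0$, this is smooth with non-zero gradient.

Near a point with $u_D=0$, the bound $|\theta|\le C/|u_D|$ gives $v_U(y)\le Cy^{-K}$. For the reverse bound, restrict to a region where $|u_Y|\ge c$ and to the cone $u_D\cdot u_Y\ge|u_D||u_Y|/2$. This gives $v_U(y)\ge cy^{-K}$. Hence $\kappa=K$ at such points.

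For OLS, and for 2SLS with $K\ge2$, no point has $\kappa<2$. So $\Gamma_2=-\infty$, which proves (a).

For (b), exponential family duality shows that $I(x)$ is the Kullback–Leibler divergence of the Gaussian law with moments $x$ from the law of $\xi$. We minimise it subject to $S_{ZD}=0$. By the chain rule, it is optimal to change only the conditional covariance of $(D,Z)$ given $W$.

Scale the true conditional variances to one. A diagonal conditional covariance $\mathrm{diag}(s_1,s_2)$ then costs
$$\frac12\Big\{\frac{s_1+s_2}{1-R^2}-2-\log\frac{s_1s_2}{1-R^2}\Big\}.$$
The minimum is attained at $s_1=s_2=1-R^2$ and equals $-\frac12\log(1-R^2)$. The remaining claims follow from (4.2) and the formula after it, with $\ell_1=1$ and $h_1=\log4$. ∎
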